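# Fair Correlation Clustering in General Graphs: Which Color Distributions Admit an Approximation Scheme?

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering of colored objects is fair if every cluster reproduces the color proportions of the input. Casel, Friedrich, Schirneck, and Wietheger [FORC 2023] asked which color distributions make Fair Correlation Clustering tractable. They studied this question on forests and suggested that distributions with a very small minority might be tractable more widely. On general graphs, the known guarantees are constant factors or worse.

We determine, under Gap-ETH, which color distributions admit a polynomial-time approximation scheme (PTAS) on general graphs. Let $p$ be the greatest common divisor of the sizes of the color classes. Let $\kappa$ be the number of colors needed to cover all but a small fraction of the $n$ vertices. We give a randomized algorithm that finds an exactly fair $(1+\varepsilon)$-approximation in time
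$$2^{\,p\cdot\min\{\kappa,\,\log 2p\}\cdot \mathrm{poly}(1/\varepsilon)}\cdot n^{O(1)}.$$
We also give a matching reduction from gap 3-SAT that works for every prescribed color distribution.

Under Gap-ETH, the threshold for a PTAS is therefore $c=\Theta(n/\log n)$ for two colors in ratio $1:c$. For equally frequent colors it is $\Theta(\log n/\log\log n)$ vertices per color. Under a non-uniform version of the hypothesis, the classification covers every family of color distributions.

## 1 Introduction

A clustering computed from biased data can concentrate a protected group in a few clusters, even if group membership is hidden from the algorithm. Chierichetti, Kumar, Lattanzi, and Vassilvitskii [12] proposed to prevent this by coloring the objects according to their group and constraining every cluster.

**Definition 1 (Fair Clustering).** Let $V$ be partitioned into nonempty color classes $V_1,\dots,V_k$. A partition $\mathcal P$ of $V$ is *fair* if $|C\cap V_i|/|C|=|V_i|/|V|$ for all $C\in\mathcal P$ and $i\in[k]$.

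In Correlation Clustering [6], the objects are the vertices of a graph $G=(V,E)$. The cost of a partition is
$$\mathrm{cost}(\mathcal P)=\#\{\text{non-edges inside clusters}\}+\#\{\text{edges between clusters}\}.$$
Fair Correlation Clustering asks for a fair partition of minimum cost. We denote this cost by $\mathrm{OPT}$.

The first approximation algorithms are due to Ahmadian, Epasto, Kumar, and Mahdian [3] and to Ahmadi, Galhotra, Saha, and Schwartz [2]. Their guarantees deteriorate with the number of colors or with the imbalance between them. Friggstad and Mousavi [16] obtained the factor $6.18$ for the ratio $1:1$. Chakraborty, Chatterjee, Das, and Nguyen [10] removed the dependence on the imbalance and achieved $O(k^{3.81})$ for arbitrary ratios.

Casel, Friedrich, Schirneck, and Wietheger [9] set out to identify the color distributions for which the problem is tractable. On forests they gave a PTAS, and an exact polynomial-time algorithm for the ratio $1:c$ with $c=\Omega(n)$. On general graphs they showed that even the ratio $1:(n/2-1)$ is NP-hard. They proposed very large $c$ as a promising case for larger graph classes.

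We confirm this proposal for all graphs and locate the point where it stops. More generally, we characterize the families of color distributions for which the optimum can be approximated arbitrarily well.

### 1.1 Related Work

Correlation Clustering is APX-hard [11]. If the number of clusters is at most a constant $q$ and there are no other constraints, it has a PTAS by Giotis and Guruswami [17]. Karpinski and Schudy [19] improved the running time to $n^2 2^{O(q^6/\varepsilon^2)}$. These schemes first fix the vertices that clearly prefer one cluster. That step is not valid for fair clusterings, because fairness can force such a vertex into another cluster.

Blaha, Ganian, Gillig, Højlev, and Wietheger [8] give exact algorithms for the fair problem using the vertex cover number, treewidth, and treedepth. Ahmadian and Negahbani [4] give approximations that may violate fairness. We know of no earlier approximation scheme for the fair problem on general graphs, even with only two minority vertices.

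Our algorithms use several known ideas. Linearizing a quadratic objective by sampling goes back to Arora, Karger, and Karpinski [5]. Our variance estimate follows Inaba, Katoh, and Imai [18]. Ding and Xu [14] generate candidate centers independently of the constraints in constrained $k$-means. Pipage rounding is due to Ageev and Sviridenko [1].

On the hardness side, Section 5.1 adapts a gadget of Komusiewicz and Uhlmann [20] and the mirroring construction of [2]. Enumerating how often each value is used, as in Section 5.2, appears in the lower bound for subgraph isomorphism by Cygan et al. [13].

## 2 Contribution

A *color distribution* is a vector $(|V_1|,\dots,|V_k|)$ with sum $n$. Put
$$p=\gcd(|V_1|,\dots,|V_k|),\qquad c_i=|V_i|/p,\qquad d=n/p .$$
The $c_i$ have no common divisor. So every fair cluster contains $ac_i$ vertices of each color $i$, for some integer $a\ge1$, and has size $ad$. In particular, there are at most $p$ clusters. For a ratio $1:c_2:\dots:c_k$, the number $p$ is the size of the smallest color class.

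For $0<\delta\le 1/16$, let $\kappa_\delta$ be the least number of colors that together cover at least $(1-\delta)n$ vertices. The quantity that governs the problem is
$$h_\delta=p\cdot\min\{\kappa_\delta,\ \log 2p\}.$$

### 2.1 Structural Insights

The *profile* of a cluster records, for each vertex of the graph, how many neighbors it has in that cluster. We show that estimates of the profiles suffice to compute a nearly optimal fair clustering (Lemma 6). This takes one convex quadratic program and a rounding step without loss. The error is proportional to $\mathrm{OPT}$, however small $\mathrm{OPT}$ is.

We also show that each cluster consists of boundedly many well-connected *pieces* and a remainder whose edges are negligible (Lemma 8). Pieces with similar color counts can be exchanged between clusters at little cost. An algorithm therefore only has to find one of many nearly optimal ways to group the pieces. When few colors matter, this saves a factor of $\log p$ in the exponent.

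### 2.2 Tractable Instances

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\delta=(\varepsilon/400)^3$. There is a randomized algorithm that, on any colored graph, runs in time $2^{h_\delta\cdot\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ and returns a fair clustering. With probability at least $2/3$, its cost is at most $(1+\varepsilon)\mathrm{OPT}$.*

The exponent of $n$ is an absolute constant, and the number of colors is unrestricted.

### 2.3 A Dichotomy for Color Distributions

The exponent $h_\delta$ is necessary on every family of distributions where it dominates $\log n$. The two forms of Gap-ETH used below are stated in Section 3.2.

**Theorem 3.** *Assume non-uniform Gap-ETH. There is a $\lambda'>0$ such that for every $\delta$ there is an $\varepsilon=\Omega(\delta^2)$ with the following property. On no infinite family of color distributions with $\log n=o(h_\delta)$ does Fair Correlation Clustering have a randomized $(1+\varepsilon)$-approximation running in time $2^{\lambda' h_\delta}n^{O(1)}$.*

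**Theorem 4 (Dichotomy).** *Let $\mathcal D$ be any family of color distributions. Consider Fair Correlation Clustering on all graphs whose distribution lies in $\mathcal D$.*

1. *If $h_\delta=O(\log n)$ on $\mathcal D$ for every fixed $\delta$, the problem has a randomized PTAS.*
2. *Otherwise it has none, assuming non-uniform Gap-ETH.*

The first part is immediate from Theorem 2. For the second, apply Theorem 3 to a subfamily on which $h_\delta/\log n\to\infty$. Table 1 lists some special cases.

| Color ratio | Order of $h_\delta$ | PTAS exactly when |
|---|---|---|
| $1:c$ | $n/c$ | $c=\Omega(n/\log n)$ |
| any ratio, $k$ constant | $p$ | $p=O(\log n)$ |
| $1:1:\dots:1$, any $k$ | $\min\{n,\ p\log 2p\}$ | $p=O(\log n/\log\log n)$ |

*Table 1: Consequences of Theorem 4 on general graphs.*

Non-uniformity is needed only because $\mathcal D$ may be sparse or hard to compute. The usual hypothesis suffices for the two main thresholds.

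**Corollary 5.** *Assume Gap-ETH, and restrict the problem to instances with $p\le \bar p(n)$.*

1. *For ratios $1:c$, there is a randomized PTAS if $\bar p=O(\log n)$, and none if $\bar p=\omega(\log n)$.*
2. *For ratios $1:1:\dots:1$, there is a randomized PTAS if $\bar p=O(\log n/\log\log n)$, and none if $\bar p=\omega(\log n/\log\log n)$.*

### 2.4 Relaxed Fairness

Lemma 6 allows arbitrary prescribed color counts, so it also applies to the relaxed fairness of Bera, Chakrabarty, Flores, and Negahbani [7]. We obtain a deterministic PTAS on general graphs when the number of colors and the size of the smallest color class are bounded (Theorem 17).

### 2.5 Summary and Outlook

Under the stated hypotheses, the existence of a PTAS depends only on the number of possible clusters and on the number of colors that matter. Three questions remain open. Our upper and lower bounds do not match in their dependence on $\varepsilon$. Theorem 2 is randomized. For relaxed fairness, we do not obtain a full classification.

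## 3 Preliminaries

### 3.1 Notation

Logarithms are binary, $m=|E|$, and $\|\cdot\|$ is the Euclidean norm. We write $N[v]$ for the closed neighborhood of $v$ and $\mathbf 1_S$ for the indicator vector of $S$. The number of edges inside $S$ is $e(S)$, and $e(S,S')$ counts the edges between disjoint sets. The *color vector* of $S$ is $(|S\cap V_i|)_{i\in[k]}$, and $\mathbf c=(c_1,\dots,c_k)$.

Let $A$ be the adjacency matrix of $G$ **with ones on the diagonal**. The *profile* of $S$ is $A\mathbf 1_S=\sum_{v\in S}\mathbf 1_{N[v]}$. Define
$$f(S)=\mathbf 1_S^{\top}A\mathbf 1_S,\qquad b(S)=\sum_{v\in S}|N[v]\,\triangle\, S| .$$
Counting each disagreement at both of its endpoints gives
$$2\,\mathrm{cost}(\mathcal P)=\sum_{C\in\mathcal P}b(C)=n+2m+\sum_{C\in\mathcal P}|C|^2-2\sum_{C\in\mathcal P}f(C).\tag{1}$$
For fixed cluster sizes, minimizing the cost thus means maximizing $\sum_C f(C)$. For equal sizes, this is the relation between cost and cut edges used in [9].

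### 3.2 Problem Definitions

Let $\eta>0$ and $\Delta\in\mathbb N$ be constants.

> **Gap-3-SAT**
>
> **Input:** A formula $\Phi$ on $N$ variables. Each clause has one to three literals on distinct variables, and each variable occurs in at most $\Delta$ clauses.
>
> **Task:** Distinguish satisfiable formulas from *far* ones, for which every assignment violates at least $\eta N$ clauses.

*Gap-ETH* [15, 22] asserts that, for some constants $\eta,\Delta$ and $\lambda>0$, no randomized algorithm solves this problem in time $O(2^{\lambda N})$. The bound on occurrences is obtained by the standard linear-size reduction [23].

*Non-uniform Gap-ETH* is the stronger assertion that, for all sufficiently large $N$, no circuit of size $2^{\lambda N}$ solves the problem. We fix $\eta,\Delta,\lambda$ throughout. Constants in Section 5 may depend on them.

## 4 Structural Insights

### 4.1 From Profiles to Clusterings

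In the next lemma, the vector $g_j$ may estimate the profile of only a part $D_j$ of the $j$-th cluster. The algorithm knows neither the clusters nor these parts.

**Lemma 6 (Completion).** *Suppose we are given integers $n_{ij}\ge0$ with $\sum_{j=1}^q n_{ij}=|V_i|$ and $s_j:=\sum_i n_{ij}\ge1$, vectors $g_1,\dots,g_q\in\mathbb Q^V$, and a rational $\gamma\in(0,1]$. In deterministic polynomial time we can compute a clustering $\widehat{\mathcal P}$, whose $j$-th cluster has $n_{ij}$ vertices of color $i$, with the following property.*

*For every clustering $\mathcal P=(C_1,\dots,C_q)$ with these color counts and all sets $D_j\subseteq C_j$,*
$$\mathrm{cost}(\widehat{\mathcal P})\le(1+4\gamma)\,\mathrm{cost}(\mathcal P)+\mathrm{Loss}+5\gamma\,\mathrm{Out}+5\,\mathrm{Err}/\gamma,$$
*where*
$$\mathrm{Loss}=\sum_j\big(f(C_j)-f(D_j)\big),\qquad \mathrm{Out}=\sum_j s_j|C_j\setminus D_j|,\qquad \mathrm{Err}=\sum_j\frac{\|A\mathbf 1_{D_j}-g_j\|^2}{s_j}.$$

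*Proof.* Maximize
$$\sum_j\Big(2\langle x_j,g_j\rangle-\frac{\|Ax_j-g_j\|^2}{\gamma s_j}\Big)$$
over $x_j,y_j\in\mathbb R^V$, subject to
$$0\le x_j\le y_j,\qquad \sum_jy_j=\mathbf 1_V,\qquad \sum_{v\in V_i}y_j(v)=n_{ij}.$$
A concave rational quadratic function can be maximized exactly over a rational polytope in polynomial time [21]. Let $(x,y)$ be an optimum, and write $Q(x)=\sum_jx_j^\top Ax_j$. Since $A$ is nonnegative, $Q(y)\ge Q(x)$.

**Rounding.** For a color $i$, consider the bipartite graph on $V_i\cup[q]$ formed by the fractional entries $y_j(v)$. All row and column sums are integers, so no node has degree one. If there is a fractional entry, there is therefore a simple cycle. Add $+\theta$ and $-\theta$ alternately along it.

This preserves the equality constraints and changes each affected $y_j$ by $\theta(\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}})$ for two vertices $u,v$. The coefficient of $\theta^2$ in $y_j^\top Ay_j$ is $2-2A_{uv}\ge0$. Hence $Q$ is convex in $\theta$, and one of the two extreme values of $\theta$ that keep all entries in $[0,1]$ does not decrease it. That value makes another entry integral. After at most $nq$ steps we obtain $\widehat{\mathcal P}$ with $\sum_{C\in\widehat{\mathcal P}}f(C)\ge Q(x)$.

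**Distance from $\mathcal P$.** Put
$$z_j=x_j-\mathbf 1_{D_j},\qquad Z=\sum_js_j\|z_j\|^2,\qquad \mathrm{Err}'=\sum_j\|Ax_j-g_j\|^2/s_j .$$
The pairs $(\mathbf 1_{D_j},\mathbf 1_{C_j})$ form a feasible solution, so
$$2\sum_j\langle z_j,g_j\rangle\ge(\mathrm{Err}'-\mathrm{Err})/\gamma.\tag{2}$$

Let $o_j=|C_j\setminus D_j|$ and $w_j=\sum_{v\in D_j}(1-x_j(v))$. As $\|x_j\|_1\le s_j$, the mass of $x_j$ outside $D_j$ is at most $w_j+o_j$. Thus $\|z_j\|^2\le\|z_j\|_1\le2w_j+o_j$. Moreover,
$$\|A\mathbf 1_{D_j}-s_j\mathbf 1_{D_j}\|_1=\sum_{v\in D_j}\big(s_j-|N[v]\cap D_j|+|N[v]\setminus D_j|\big)\le b(C_j)+2s_jo_j .$$
Since $\|z_j\|_\infty\le1$, it follows that
$$\sum_j\langle z_j,A\mathbf 1_{D_j}\rangle\le\sum_j\big(-s_jw_j+b(C_j)+2s_jo_j\big)\le-\tfrac12Z+2\,\mathrm{cost}(\mathcal P)+\tfrac52\mathrm{Out}.$$

For all vectors $z,r$ and all $\beta>0$,
$$|\langle z,r\rangle|\le\beta\|z\|^2/4+\|r\|^2/\beta.\tag{3}$$
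By (2), and by (3) with $\beta=s_j$, the same sum satisfies
$$\sum_j\langle z_j,A\mathbf 1_{D_j}\rangle\ge-\mathrm{Err}/(2\gamma)-Z/4-\mathrm{Err}.$$
Comparing the two bounds gives
$$Z\le8\,\mathrm{cost}(\mathcal P)+10\,\mathrm{Out}+6\,\mathrm{Err}/\gamma.\tag{4}$$

**Cost.** By the symmetry of $A$,
$$Q(x)-\sum_jf(D_j)=\sum_j\Big(2\langle z_j,g_j\rangle+\langle z_j,Ax_j-g_j\rangle+\langle z_j,A\mathbf 1_{D_j}-g_j\rangle\Big).$$
Apply (2) to the first term and (3), with $\beta=\gamma s_j$, to the other two. The contributions of $\mathrm{Err}'$ cancel. With (4) we get
$$Q(x)-\sum_jf(D_j)\ge-\frac{2\,\mathrm{Err}}{\gamma}-\frac{\gamma Z}{2}\ge-4\gamma\,\mathrm{cost}(\mathcal P)-5\gamma\,\mathrm{Out}-\frac{5\,\mathrm{Err}}{\gamma}.$$
Finally, (1) gives $\mathrm{cost}(\widehat{\mathcal P})-\mathrm{cost}(\mathcal P)\le\sum_jf(C_j)-Q(x)$. ∎

A sample of constant size estimates a profile with an error proportional to the cost.

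**Lemma 7.** *Let $P\subseteq C$ and $s=|C|\ge1$. Draw $u_1,\dots,u_t$ independently and uniformly from $C$, and put $g=\frac st\sum_{l:\,u_l\in P}\mathbf 1_{N[u_l]}$. Then*
$$\mathbb E\,\|g-A\mathbf 1_P\|^2/s\le\big(b(C)+s|C\setminus P|\big)/t .$$

*Proof.* Let $\xi=\mathbf 1_{N[u_1]}$ if $u_1\in P$, and $\xi=0$ otherwise. Then $\mathbb Eg=s\,\mathbb E\xi=A\mathbf 1_P$, and
$$\mathbb E\|g-\mathbb Eg\|^2=\frac{s^2}t\,\mathbb E\|\xi-\mathbb E\xi\|^2\le\frac{s^2}t\,\mathbb E\|\xi-\mathbf 1_C\|^2\le\frac st\big(b(C)+s|C\setminus P|\big).\qquad∎$$

### 4.2 Pieces of a Cluster

**Lemma 8.** *Let $0<\gamma\le1/10$, and let $C\subseteq V$ be nonempty with $s=|C|$ and $b=b(C)$. There are at most $1/\gamma$ disjoint subsets of $C$, called its pieces, with the following properties.*

- *(a) Every piece $P$ has $|P|\ge\gamma s$, and $|N[v]|\le s/\gamma$ for all $v\in P$. Also, $e(X,P\setminus X)\ge\gamma|X||P\setminus X|$ for all $X\subseteq P$.*
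- *(b) $f(C)-\sum_Pf(P)\le5\gamma b$ and $s\,(s-\sum_P|P|)\le2b$.*
- *(c) Every piece satisfies $s|C\setminus P|\le b/\gamma$. If there are at least two pieces, then $s^2\le2b/\gamma$.*

*Proof.* Remove $H=\{v\in C:|N[v]|>s/\gamma\}$. Starting from $C\setminus H$, repeatedly split a part into sets $X,X'$ with $e(X,X')<\gamma|X||X'|$, as long as this is possible. The pieces are the final parts of size at least $\gamma s$. This gives (a). Let $Y$ be the union of the smaller final parts.

We count the ordered pairs in $C\times C$ that do not lie within one piece. There are three kinds.

- *Pairs meeting $H$.* Each vertex of $H$ contributes at least $s/\gamma-s$ to $b$, so $s|H|\le\frac{10}9\gamma b$. There are at most $2s|H|\le2.3\gamma b$ such pairs.
- *Pairs separated by a split.* Let $\sigma$ be their number. At most $\gamma\sigma$ of them are adjacent. So $(1-\gamma)\sigma\le b$, and $\sigma\le\frac{10}9b$.
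- *Pairs within a small part.* Each $v\in Y$ has at least $(1-\gamma)s$ vertices of $C$ outside its part. Hence $(1-\gamma)s|Y|\le\sigma+s|H|\le\frac{11}9b$. There are at most $\gamma s|Y|\le1.4\gamma b$ such pairs.

At most $3.7\gamma b+\gamma\sigma\le5\gamma b$ of these pairs have $A_{uv}=1$. Their total number is
$$s^2-\sum_P|P|^2\le3.7\gamma b+\sigma\le2b .$$
Since $|P|\le s$, this proves (b).

The count includes $P\times(C\setminus P)$ and its transpose. So $\gamma s|C\setminus P|\le|P||C\setminus P|\le b$. If there are at least two pieces, the smallest has $|C\setminus P|\ge s/2$. This proves (c). ∎

## 5 Hardness Results

The reduction in this section receives the color distribution as part of its input.

**Theorem 9.** *There is a constant $K$ such that for every $\delta$ there are an $\varepsilon=\Omega(\delta^2)$ and a randomized reduction with the following properties. It receives a formula $\Phi$ on $N$ variables and any color distribution with $KN\le h_\delta\le2KN$. It runs in time $2^{o(N)}n^{O(1)}$. With probability $1-o(1)$, it outputs $2^{o(N)}$ pairs $(G,L)$, where each $G$ has the given distribution, such that:*

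- *if $\Phi$ is satisfiable, some pair has $\mathrm{OPT}(G)\le L$;*
- *if $\Phi$ is far, every pair has $\mathrm{OPT}(G)>(1+\varepsilon)L$.*

Put $R=3\Delta$, $\mu_0=1536R$, and $K=11\Delta\mu_0$. Write $\mu=\min\{\kappa_\delta,\log2p\}$, so that $h_\delta=p\mu$. We distinguish two cases according to the size of $\mu$.

### 5.1 Few Colors

If $\mu\le\mu_0$, then $p\ge11\Delta N$, and the next lemma proves Theorem 9.

**Lemma 10.** *For every color distribution with $p\ge11\Delta N$, we can construct in polynomial time a graph with that distribution and a number $L\le20\Delta Nd^2$ with the following properties. If $\Phi$ is satisfiable, some fair clustering costs $L$. If $\Phi$ is far, every clustering, fair or not, costs at least $L+\eta Nd^2/(6\Delta)$.*

*Proof.* We first build an uncolored graph $G_0$. For each variable, take a cycle $v_0,\dots,v_{10\Delta-1}$. Its $j$-th occurrence, counted from $0$, marks the edge $v_{10j}v_{10j+1}$ if it is positive and $v_{10j+1}v_{10j+2}$ if it is negative. For each clause, add a vertex adjacent to both ends of every edge marked by its literals.

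Marked edges on one cycle are at distance at least $8$. So the only cycles of length below $10$ are the triangles on marked edges, and these are edge-disjoint. Each cycle vertex has at most one clause neighbor, so $e(C)\le2|C|$ for every set $C$.

Let $\mathrm{gain}(C)=2e(C)-\binom{|C|}2$. A clustering costs $|E(G_0)|-\sum_C\mathrm{gain}(C)$. Give weight $1/2$ to cycle vertices and weight $2$ to clause vertices. Call a cluster *regular* if it is an edge of a variable cycle or a triangle. Its gain then equals its weight. Every other cluster has gain at most $2/3$ of its weight, as the following cases show.

- If $|C|\ge9$, then $e(C)\le2|C|$ gives gain at most $0$.
- If $6\le|C|\le8$, deleting one edge per triangle leaves a forest. So $e(C)\le\frac32(|C|-1)$, and the gain is at most $0$.
- If $|C|\in\{4,5\}$, the gain is at most $0$ without a triangle. With a triangle, the gain is at most $2$ and the weight is at least $7/2$.
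- If $|C|\le3$, an irregular cluster of positive gain has gain $1$ and weight at least $3/2$.

Let $L_0\le20\Delta N$ be $|E(G_0)|$ minus the total weight. A clustering with $I$ vertices in irregular clusters costs at least $L_0+I/6$.

The two perfect matchings of a variable cycle encode the two truth values, with $v_0v_1$ matched for *true*. Given a satisfying assignment, attach each clause vertex to the marked edge of a true literal. All clusters are then regular, and the cost is $L_0$.

Conversely, if all vertices of a variable cycle lie in regular clusters, the cycle is perfectly matched and defines a truth value. Set the other variables arbitrarily. A violated clause has its own vertex, or a vertex on one of its variable cycles, in an irregular cluster. So at most $\Delta I$ clauses are violated. For a far formula this gives $I\ge\eta N/\Delta$.

Pad $G_0$ with isolated vertices to exactly $p$ vertices, which does not change its optimum. Replace each vertex by a clique with color vector $\mathbf c$ and each edge by a complete bipartite graph. Every clustering of $G_0$ lifts to a fair clustering of $d^2$ times the cost.

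In the other direction, take any clustering of the new graph and pick a random representative of each clique. The induced clustering of $G_0$ has expected cost at most $1/d^2$ times the given cost. Thus $L=d^2L_0$ works. ∎

### 5.2 Many Colors

Now let $\mu>\mu_0$. Let $\ell$ be the largest power of two with $\Lambda:=2R\ell\le\mu/32$. Then $\Lambda>\mu/64$, and
$$\Lambda\ge24,\qquad \Lambda\le\kappa_\delta/32,\qquad 2^\Lambda\le\sqrt p,\qquad 16p\Lambda/K\le N\le p\ell/4.\tag{5}$$
Each of $p$ clusters will store $\ell$ variables in the colors of its vertices. We first put the formula into a suitable form.

**Words and tests.** Let $H=\mathbb F_2^{\log\ell}$. A *wiring* is a pair $(\theta,\sigma)\in H^R\times\mathbb F_2^R$. A wiring and a *content* $x\colon H\to\mathbb F_2$ define a *word* of $\Lambda$ bits. For each $(r,i)\in[R]\times H$, the word has
$$\text{a data bit }\ x(i+\theta_r)+\sigma_r\qquad\text{and a label bit }\ \langle\theta_r,i\rangle+\sigma_r .$$
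Distinct affine functions differ on at least half of $H$. So words with different wirings differ in at least $\ell/2$ label bits.

A *placement* assigns a word to each *position* $a\in[p]$. A *test* $(z,\beta,S)$ consists of a coordinate $z\in[\Lambda]$, a bit $\beta$, and a set $S$ of at most three positions. It *passes* if some word placed in $S$ has bit $\beta$ at coordinate $z$.

**Lemma 11.** *With probability $1-o(1)$, we can construct in polynomial time a set of tests such that:*

- *(a) for each coordinate, each position belongs to at most one test on that coordinate;*
- *(b) if $\Phi$ is satisfiable, some placement passes all tests;*
- *(c) if $\Phi$ is far, every placement fails at least $\eta N/R$ tests.*

*Proof.* Greedily assign each clause a *layer* in $[R]$ so that clauses sharing a variable have different layers. Give each clause an independent uniform *index* in $H$.

Consider a variable $v$ and a layer $r$. If $v$ occurs in a clause of that layer, let $i_r(v)$ be the index of the clause, and let $\sigma_r(v)=1$ exactly if the occurrence is negative. Otherwise, choose $i_r(v)\in H$ uniformly and put $\sigma_r(v)=0$. Choose also a uniform *cell* $j(v)\in H$, and set $\theta_r(v)=i_r(v)+j(v)$. The pair $(\theta(v),j(v))$ is then uniform on $H^{R+1}$.

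We pack the variables into positions so that the variables in one position have the same wiring and distinct cells. Let $X_{\theta,\sigma,j}$ count the variables with wiring $(\theta,\sigma)$ and cell $j$. Its mean does not depend on $j$. Its variance is at most $(2\Delta+1)N$, because variables that share no clause are independent. The number of positions needed is
$$\sum_{\theta,\sigma}\max_jX_{\theta,\sigma,j}\le\frac N\ell+\sum_{\theta,\sigma,j}\big|X_{\theta,\sigma,j}-\mathbb EX_{\theta,\sigma,j}\big| .$$
By (5), the first term is at most $p/4$. The second has expectation $O(\ell^{R+1}\sqrt N)=o(p)$. Thus $p$ positions suffice with probability $1-o(1)$. Each position now has an intended wiring, chosen arbitrarily if the position is empty.

For each position and each label coordinate, add a test on that position alone, demanding the bit of the intended wiring. For a clause of layer $r$ and index $i$, add a test demanding bit $1$ at data coordinate $(r,i)$, on the positions that hold its variables.

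Suppose a variable $v$ of this clause lies at a position with the intended wiring. The tested bit there is $x(j(v))+\sigma_r(v)$. This is the value of the literal if $v$ has the value stored in its cell, which proves (b). A position and a data coordinate determine a cell and a layer, and hence at most one clause. This proves (a).

If a placement fails $F$ tests, at most $2F/\ell$ positions have an unintended wiring. They hold at most $2F$ variables. Reading all other variables from their cells gives an assignment that violates at most $F+2\Delta F\le RF$ clauses. This proves (c). ∎

**Dividing the colors.** Sort the colors so that $c_1\ge\dots\ge c_k$, and deal them cyclically into $2\Lambda$ *bundles*. Since $2\Lambda\le\kappa_\delta$, the $c_i$ in each bundle sum to at least
$$\frac1{2\Lambda}\sum_{i\ge\kappa_\delta}c_i>\frac{\delta d}{2\Lambda}.$$
Put
$$w=\lceil\delta d/(2\Lambda)\rceil,\qquad u=\Lambda w,\qquad \pi=\lfloor u/24\rfloor .$$
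By (5) and $\kappa_\delta\le d$, we have $\delta d/2\le u\le d/16$ and $\pi\ge u/48$.

Index the bundles by the pairs $(z,\beta)\in[\Lambda]\times\{0,1\}$. Write $\mathbf c$ as a sum of nonnegative integer vectors
$$\mathbf c=\mathbf c_{\mathrm{anchor}}+\mathbf c_{\mathrm{body}}+\sum_{z,\beta}\mathbf c_{z,\beta}.$$
Here $\mathbf c_{z,\beta}$ is supported on bundle $(z,\beta)$ and has sum $w$. The vector $\mathbf c_{\mathrm{body}}$ has sum $u$, and $\mathbf c_{\mathrm{anchor}}$ has sum $d-3u$.

**Building the graphs.** There are at most $(p+1)^{\sqrt p}=2^{o(N)}$ multisets of $p$ words. For each of them, build a graph from the following parts.

- For each position $a$, an *anchor*: a clique $K_a$ with color vector $\mathbf c_{\mathrm{anchor}}$. A fixed set of $\pi$ of its vertices is its *port*.
- For each word $\omega$ of the multiset, a *word clique* of size $2u$ with color vector $\mathbf c_{\mathrm{body}}+\sum_z\mathbf c_{z,1-\omega_z}$.
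- For each test $(z,\beta,S)$, an independent set of $w$ *test vertices* with color vector $\mathbf c_{z,\beta}$. Each of them is adjacent to all port vertices of the positions in $S$.

Discard the graph if it has too many vertices of some color. Otherwise, add isolated vertices until its color vector is $p\mathbf c$. The idea is that a cluster of size $d$ containing an anchor and a word clique has room only for tests that the word passes.

Let $e^*$ be the number of edges in anchors and word cliques, plus $\pi$ times the number of test vertices. Put $L=m+n(d-1)/2-2e^*$. Since $m\le nd$, we have $L\le2pd^2$. Writing $C(v)$ for the cluster of $v$, any clustering costs $L+2D$, where
$$D=\sum_v\frac{|C(v)|-d}4+e^*-\sum_Ce(C).\tag{6}$$

**Lemma 12.** *If some placement passes all tests, one of the graphs has a fair clustering of cost $L$. If every placement fails at least $F$ tests, every fair clustering of every graph costs at least $L+2\pi wF$.*

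*Proof.* Given a placement that passes all tests, use its multiset of words. Group each anchor with its word clique, and send the vertices of each test to one position that passes it. By Lemma 11(a), each group has color vector at most $\mathbf c$. So the graph is not discarded, and its isolated vertices fill each group to exactly $\mathbf c$. This clustering has $D=0$.

Now take any fair clustering of any of the graphs. For a clique $W$, let $\mathrm{miss}(W)$ be the minimum of $|W\setminus C|$ over all clusters $C$. At least $|W|\,\mathrm{miss}(W)/2$ edges of $W$ are cut.

Call a position $a$ *settled* if some cluster of size $d$ contains all but at most $u/2$ vertices of $K_a$. This cluster is its *home* $H_a$. As $|K_a|-u/2>d/2$, homes are unique and distinct. Put $x_a=|K_a\setminus H_a|$ if $a$ is settled, and $x_a=u/2$ otherwise.

A test vertex is *happy* if it lies in the home of a position of its test. Let $U$ be the number of unhappy test vertices. Let $X=\sum_ax_a$, and let $Y$ be the sum of $\mathrm{miss}(W)$ over all word cliques.

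**A lower bound on $D$.** By fairness, all terms $|C(v)|-d$ are nonnegative. For each position $a$, we claim that
$$\#\{\text{cut edges of }K_a\}+\sum_{v\in K_a}\frac{|C(v)|-d}4\ge\frac{dx_a}4 .$$
If $\mathrm{miss}(K_a)\ge x_a$, the cut edges suffice. Otherwise, $a$ is unsettled and more than $d/2$ vertices of $K_a$ lie in a cluster of size at least $2d$. The sum is then at least $d^2/8$, which also suffices.

The word cliques have at least $uY$ cut edges.

It remains to count the uncut edges at test vertices. Those whose port endpoint lies in the home of its own anchor number at most $\pi$ per happy vertex, and none is incident to an unhappy vertex. Each anchor has at most $x_a$ other port vertices. By Lemma 11(a), each of these has at most $\Lambda w=u$ test neighbors. Hence (6) gives
$$D\ge dX/4+uY+\pi U-uX\ge\pi U+uY+dX/8.\tag{7}$$

**Recovering a placement.** A word clique $W$ *resides* at a settled position $a$ if $|W\setminus H_a|<u/4$. In that case $|W\setminus H_a|=\mathrm{miss}(W)$. A word clique resides at no more than one position. A home has at most $7u/2$ vertices outside its anchor, so it has at most one resident.

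A word clique that resides nowhere either has $\mathrm{miss}(W)\ge u/4$ or has more than $u$ vertices outside all homes. There are at most $2X/u$ unsettled positions, so at most $2dX/u$ vertices lie outside all homes. There are equally many positions and word cliques. The number $J$ of positions without a resident therefore satisfies
$$uJ\le4Y+2dX/u .$$
Place the resident words at their positions, and arbitrary words elsewhere. Tests that involve a position without a resident have at most $uJ$ vertices in total.

Consider any other failed test $(z,\beta,S)$ and a position $a\in S$ with resident $W$. The word at $a$ has bit $1-\beta$ at $z$. So $K_a\cup W$ has exactly $c_i$ vertices of every color $i$ in bundle $(z,\beta)$. The home $H_a$ also has exactly $c_i$. Thus each vertex of such a test in $H_a$ displaces a distinct vertex of $K_a\cup W$.

All such tests together therefore have at most $x_a+\mathrm{miss}(W)$ happy vertices in $H_a$. Counting the vertices of all failed tests gives
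$$wF\le uJ+U+X+Y\le U+5Y+3dX/u .$$
Multiplying by $\pi\le u/24$ and using (7) yields $\pi wF\le D$. ∎

For a far formula, Lemma 11 and (5) give $F=\Omega(p\Lambda)$. The gap in Lemma 12 is then
$$2\pi wF=\Omega(pu^2)=\Omega(\delta^2pd^2).$$
Since $L\le2pd^2$, this completes the proof of Theorem 9.

### 5.3 The Lower Bounds

*Proof of Theorem 3.* Suppose such an algorithm exists for the $\varepsilon$ of Theorem 9. For a sufficiently large distribution in the family, put $N=\lfloor h_\delta/K\rfloor$. Then $n=2^{o(N)}$.

Hard-wire the distribution, apply Theorem 9, and run the algorithm on every graph produced. Accept if some fair clustering found costs at most $(1+\varepsilon)L$. This solves Gap-3-SAT with bounded error in time $2^{2K\lambda'N+o(N)}$.

Formulas have $\mathrm{poly}(N)$ bits, so we can amplify the success probability and fix the random bits. We obtain circuits of size $2^{O(K\lambda'N)}$ for infinitely many $N$. For small enough $\lambda'$, this contradicts the hypothesis. ∎

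*Proof of Corollary 5.* The positive statements follow from Theorem 2. For the negative ones, suppose there is a PTAS. Fix $\delta=1/16$ and the $\varepsilon$ of Theorem 9. Given $N$, let $d=\lceil2^{\zeta N}\rceil$ for a small constant $\zeta>0$.

For the first statement, use the ratio $1:(d-1)$ and $p=KN$. For large $N$ we have $h_\delta=p=O(\log n)$.

For the second, use $d$ equally frequent colors and the least $p$ with $p\log2p\ge KN$. For large $N$ we have $h_\delta=p\log2p\le2KN$ and $p=O(\log n/\log\log n)$.

In both cases, $p\le\bar p(n)$ for large $N$. Theorem 9 and the PTAS solve Gap-3-SAT in time $2^{O(\zeta N)}$, where the hidden constant does not depend on $\zeta$. For small enough $\zeta$, this contradicts Gap-ETH. ∎

## 6 Algorithms

Let $\gamma=1/\lceil312/\varepsilon\rceil$. Fix an optimal fair clustering $C_1,\dots,C_q$ with sizes $s_j=a_jd$, and put $B=\sum_jb(C_j)=2\,\mathrm{OPT}$.

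Both of our algorithms repeat a random *trial* and return the cheapest result. A trial has three steps.

1. Guess $(a_1,\dots,a_q)$ uniformly among the $2^{p-1}$ sequences of positive integers with sum $p$.
2. Generate vectors $g_1,\dots,g_q$.
3. Apply Lemma 6 with $n_{ij}=a_jc_i$.

The result is always fair. The two algorithms differ only in the second step.

### 6.1 Many Colors

**Theorem 13.** *With probability at least $2/3$, a fair clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $(2p)^{O(p/\varepsilon^2)}n^{O(1)}$.*

*Proof.* Let $t=\gamma^{-2}$. For each $j$, draw $t$ uniform vertices of $V$, and let $g_j$ be $s_j/t$ times the sum of their vectors $\mathbf 1_{N[v]}$.

With probability at least $2^{1-p}p^{-tp}$, the sizes are correct and, for every $j$, all vertices drawn for $j$ lie in $C_j$. Condition on this event and take $D_j=C_j$. By Lemma 7 and Markov's inequality, $\mathrm{Err}\le2\gamma^2B$ with probability at least $1/2$. Lemma 6 then gives cost at most $(1+24\gamma)\mathrm{OPT}$. So $O(2^pp^{tp})$ trials suffice. ∎

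### 6.2 Few Colors

**Theorem 14.** *Let $\kappa=\kappa_{\gamma^3}$. With probability at least $2/3$, a fair clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $2^{p\kappa\cdot\mathrm{poly}(1/\varepsilon)}n^{O(1)}$.*

**Probing the graph.** Put $t=\gamma^{-5}$ and $r=\gamma^{-2}$. A *lazy walk* at $v$ stays there with probability $1/2$, and otherwise moves to a uniform vertex of $N[v]$. A *probe at scale $s$* works as follows.

1. Choose a uniform *seed* in $V$.
2. Independently for $l=1,\dots,t$, toss a fair coin. On tails, put $\xi_l=0$. On heads, run a lazy walk of $r$ steps from the seed, and put $\xi_l=\mathbf 1_{N[v]}$ for its endpoint $v$.
3. Return $g=\frac st\sum_l\xi_l$.

For each $j$, the trial guesses a uniform number $m_j\in\{0,\dots,1/\gamma\}$. It lets $g_j$ be the sum of $m_j$ independent probes at scale $s_j$.

For the analysis, apply Lemma 8 to each $C_j$. Let $P$ be a piece of a cluster $C$ of size $s$. A probe at scale $s$ *hits* $P$ if its seed lies in $P$ and
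$$\|g-A\mathbf 1_P\|^2/s\le4\gamma^4\,b(C).$$

**Lemma 15.** *A probe at scale $s$ hits $P$ with probability at least $\alpha s/n$, where $\alpha=2^{-\mathrm{poly}(1/\gamma)}$.*

*Proof.* The seed lies in $P$ with probability at least $\gamma s/n$. Fix such a seed $v_0$, and put $\rho=\gamma^4/4$. We first show that the walk ends at each vertex of $P$ with probability at least $\rho^r/s$.

By Lemma 8(a), each $v\in P$ satisfies $|N[v]\cap P|\ge\gamma|P|\ge\gamma^2s$. Also, a step from $v$ reaches any given vertex of $N[v]$ with probability at least $\gamma/(2s)$. Define
$$X_1=N[v_0]\cap P,\qquad X_{i+1}=X_i\cup\{v\in P:|N[v]\cap X_i|\ge\gamma|X_i|/2\}.$$
By induction, after $i$ steps the walk is at each vertex of $X_i$ with probability at least $\rho^i/s$. For vertices already in $X_i$, the inductive step follows from laziness. For new vertices, it follows from $\frac{\gamma|X_i|}2\cdot\frac\gamma{2s}\ge\rho$.

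Let $Y_i=P\setminus X_i$. Then
$$\gamma|X_i||Y_i|\le e(X_i,Y_i)\le|X_i|\big(|Y_i|-|Y_{i+1}|\big)+\gamma|X_i||Y_i|/2,$$
so $|Y_{i+1}|\le(1-\gamma/2)|Y_i|$. It follows that $|Y_{r-1}|\le\gamma|P|/2$. Every $v\in P$ then has $|N[v]\cap X_{r-1}|\ge\gamma|P|/2$, so $X_r=P$.

Now compare the probe with the experiment of Lemma 7. In both, a sample either contributes zero or selects a vertex. The outcome "zero" and each outcome in $P$ are at least $\rho^r/2$ times as likely in the probe as in that experiment.

By Lemmas 7 and 8(c), the experiment has $\mathbb E\|g-A\mathbf 1_P\|^2/s\le2\gamma^4b(C)$. It thus meets the required error bound with probability at least $1/2$. We can take $\alpha=\frac\gamma2(\rho^r/2)^t$. ∎

**Exchanging pieces.** Requiring each probe to hit one prescribed piece would again cost a factor of about $p$ per piece. We show that many different assignments of pieces to probes are good enough.

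Let $I$ be a set of $\kappa$ colors that cover at least $(1-\gamma^3)n$ vertices. Call a cluster *mixed* if it has at least two pieces. If $P$ is the only piece of $C_j$, its *type* is $(a_j,\text{single})$. If $C_j$ is mixed, the type of $P$ is
$$\Big(a_j,\ \big(\lfloor|P\cap V_i|/(\gamma^3a_jc_i)\rfloor\big)_{i\in I}\Big).$$
For each value of $a_j$ there are at most $T=1+(1+\gamma^{-3})^\kappa$ types.

Two pieces of the same mixed type have color vectors at $\ell_1$-distance at most $2\gamma^3s_j$. Indeed, the colors in $I$ and the colors outside $I$ each contribute at most $\gamma^3s_j$.

Assume from now on that the trial guesses the sizes and the numbers of pieces correctly. Denote the pieces of $C_j$ by $P_{j,1},\dots,P_{j,m_j}$.

**Lemma 16.** *Let $\varphi$ be a permutation of all pieces that preserves types. Suppose that, for all $j$ and $l$, the $l$-th probe for $j$ hits $\varphi(P_{j,l})$. Then the trial returns a clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

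*Proof.* We construct a fair clustering $\mathcal P'=(C'_1,\dots,C'_q)$ to which we apply Lemma 6. Put $Q_j=\bigcup_l\varphi(P_{j,l})$.

If $m_j=0$, let $C'_j=C_j$. If $m_j=1$, let $C'_j$ be the optimal cluster that contains $Q_j$. This only permutes clusters of equal size. In both cases, put $S_j=\emptyset$.

In each mixed cluster, replace the pieces by their images under $\varphi$. The resulting sets partition the union of the mixed clusters. The color vector of the $j$-th set is within $\ell_1$-distance $2\gamma^2s_j$ of $a_j\mathbf c$. Remove from it a set $S_j$ consisting of its surplus in each color, so that $|S_j|\le2\gamma^2s_j$. Use the removed vertices to fill all deficits. This defines the remaining clusters $C'_j$.

By Lemma 8(c),
$$\sum_js_j|S_j|\le2\gamma^2\sum_{C_j\text{ mixed}}s_j^2\le4\gamma B.\tag{8}$$
Set $D_j=Q_j\setminus S_j\subseteq C'_j$. We bound the three quantities of Lemma 6 for $\mathcal P'$.

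*Loss.* Each piece in $Q_j$ comes from a cluster of size $s_j$. Deleting one of its vertices lowers its value of $f$ by at most $2s_j$. By Lemma 8(b) and (8),
$$\sum_jf(D_j)\ge\sum_Pf(P)-8\gamma B\ge\sum_jf(C_j)-13\gamma B .$$
With (1), this gives $\mathrm{cost}(\mathcal P')+\mathrm{Loss}\le\mathrm{OPT}+13\gamma B$. Since $\mathrm{Loss}\ge0$, we also have $\mathrm{cost}(\mathcal P')\le2B$.

*Out.* Pieces move only between clusters of equal size. So Lemma 8(b) and (8) give $\mathrm{Out}\le2B+4\gamma B\le3B$.

*Err.* Every cluster has at most $1/\gamma$ pieces. By Cauchy–Schwarz and the definition of a hit,
$$\sum_j\|A\mathbf 1_{Q_j}-g_j\|^2/s_j\le\gamma^{-2}\cdot4\gamma^4B=4\gamma^2B .$$
The vector $A\mathbf 1_{Q_j\cap S_j}$ has entries at most $|S_j|$. By Lemma 8(a), its entries sum to at most $|S_j|s_j/\gamma$. Hence
$$\sum_j\|A\mathbf 1_{Q_j\cap S_j}\|^2/s_j\le\sum_j|S_j|^2/\gamma\le2\gamma\sum_js_j|S_j|\le8\gamma^2B .$$
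Together these give $\mathrm{Err}\le2(4+8)\gamma^2B=24\gamma^2B$.

By Lemma 6, the returned clustering costs at most
$$\mathrm{OPT}+(13+8+15+120)\gamma B=(1+312\gamma)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 14.* The sizes and the numbers of pieces are guessed correctly with probability at least $(2+2/\gamma)^{-p}$. Condition on this event.

The events of Lemma 16 for different permutations are disjoint, because the seeds determine $\varphi$. Let $M_\tau$ be the number of pieces of type $\tau$, and write $a(P)=a_j$ for a piece $P$ of $C_j$. By Lemma 15, the trial succeeds with probability at least
$$\prod_\tau M_\tau!\cdot\prod_P\frac{\alpha\,a(P)}p .$$

For every $x>0$ we have $M!\ge x^Me^{-x}$. For a type $\tau$ with first entry $a$, apply this with $x_\tau=p/(Ta^2)$. Then $\sum_\tau x_\tau\le p\sum_{a\ge1}a^{-2}\le2p$, and the powers of $p$ cancel. The success probability is at least
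$$e^{-2p}\prod_P\frac\alpha{T\,a(P)}\ \ge\ e^{-2p}\prod_{j=1}^q\Big(\frac\alpha{Ta_j}\Big)^{1/\gamma}\ \ge\ e^{-2p}\Big(\frac\alpha{2T}\Big)^{p/\gamma}.$$
The last step uses $q\le p$ and $\prod_ja_j\le2^p$. Since $\log T=O(\kappa\log(1/\gamma))$, it suffices to run $2^{p\kappa\cdot\mathrm{poly}(1/\gamma)}$ trials. ∎

*Proof of Theorem 2.* We have $\gamma^3\ge\delta$, so $\kappa\le\kappa_\delta$. Use Theorem 14 if $\kappa_\delta\le\log2p$, and Theorem 13 otherwise. ∎

## 7 Relaxed Fairness

In the relaxed problem [7, 9], each color $i$ comes with an interval that contains $|V_i|/n$ and has a positive lower endpoint. The proportion of color $i$ in every cluster must lie in this interval.

**Theorem 17.** *Let $\nu$ be the size of the smallest color class. On general graphs, the relaxed problem has a deterministic $(1+\varepsilon)$-approximation that violates no constraint and runs in time $n^{O(\nu(k+1/\varepsilon^2))}$.*

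*Proof.* Every cluster contains every color, so there are $q\le\nu$ clusters. Take $\gamma$ as in Section 6 and $t=\gamma^{-2}$. Enumerate all count matrices $(n_{ij})$ that satisfy the constraints, and all choices of $t$ vertices for each cluster. Form the vectors $g_j$ as in Theorem 13, apply Lemma 6, and return the cheapest result.

Consider the counts of an optimal relaxed clustering $\mathcal P$, and take $D_j=C_j$. By Lemma 7, some choice of vertices has $\mathrm{Err}\le2\gamma^2\,\mathrm{cost}(\mathcal P)$. For that choice, the result costs at most $(1+14\gamma)\,\mathrm{cost}(\mathcal P)$. ∎

Lemma 10 applies unchanged to every choice of intervals, since its cheap clustering is exactly fair and its lower bound holds for all clusterings. Under Gap-ETH, relaxing fairness therefore cannot yield a PTAS for the ratios $1:c$ with up to $\bar p(n)=\omega(\log n)$ minority vertices.

## References

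1. A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
2. S. Ahmadi, S. Galhotra, B. Saha, R. Schwartz. Fair correlation clustering. arXiv:2002.03508, 2020.
3. S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Fair correlation clustering. *AISTATS*, 2020.
4. S. Ahmadian, M. Negahbani. Improved approximation for fair correlation clustering. *AISTATS*, 2023.
5. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
6. N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.
7. S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.
8. J. Blaha, R. Ganian, K. Gillig, J. S. Højlev, S. Wietheger. Fair correlation clustering meets graph parameters. arXiv:2602.15683, 2026.
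9. K. Casel, T. Friedrich, M. Schirneck, S. Wietheger. Fair correlation clustering in forests. *FORC*, 2023. arXiv:2302.11295.
10. D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Generalizing fair clustering to multiple groups: algorithms and applications. arXiv:2511.11539, 2025.
11. M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 2005.
12. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. *NeurIPS*, 2017.
13. M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, A. Socała. Tight lower bounds on graph embedding problems. *J. ACM*, 2017.
14. H. Ding, J. Xu. A unified framework for clustering constrained data without locality property. *SODA*, 2015.
15. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
16. Z. Friggstad, R. Mousavi. Fair correlation clustering with global and local guarantees. *WADS*, 2021.
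17. I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.
18. M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
19. M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.
20. C. Komusiewicz, J. Uhlmann. Cluster editing with locally bounded modifications. *Discrete Appl. Math.*, 2012.
21. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
22. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
23. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
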